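\documentclass[10pt,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\din}{\delta_I(v)}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{Random Linear Network Coding:\\ A short proof of single-source algebraic security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lima, M\'edard and Barros stated that, under random linear network coding of $K$ symbols over $\F$, a node with fewer than $K$ incoming edges is asymptotically unable to decode any symbol. For every acyclic network with one source, we show by a single union bound that a node of in-degree $\delta$ decodes some symbol with probability at most $Kq^{\delta-K}$. This proves their theorem whenever $K/q\to0$. The original statement mentions neither this condition nor the single source, and we show that it fails if either is dropped. For several sources on a fixed network, a max-flow test decides when it holds as $q\to\infty$. We also recover their result on complete acyclic graphs.
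\end{abstract}

\section{Introduction}

A relay in a coded network handles linear combinations of the message symbols \cite{ACLY,KM}. When the coefficients are random \cite{Ho}, a relay that collects too few combinations should be unable to isolate even one symbol. Lima, M\'edard and Barros \cite{LMB} called this protection \emph{algebraic security}. Their main result, \cite[Theorem~1]{LMB}, concerns a message of $K$ symbols over $\F$ and intermediate nodes of in-degree at most $K-1$. It states that the probability of recovering a symbol at such nodes by Gaussian elimination vanishes as $q$ and $K$ grow. Their argument estimates how often entries of the transfer matrix are zero, follows the zeros through the elimination, and ends with a normal approximation.

Several other works address the same phenomenon. Bhattad and Narayanan \cite{BN} introduced the secrecy requirement, under the name \emph{weak security}, and bounded the probability that a random code meets it. Cai \cite{Cai} proved a stronger form of secrecy for random codes over large fields. (We describe these two papers following \cite{CC,MH}.) Matsumoto and Hayashi \cite{MH} place a random invertible map at the source and bound the leakage by privacy amplification. The closest calculations are those of Gadouleau and Goupil \cite{GG} and of Claridge and Chatzigeorgiou \cite{CC}, who find the exact distribution of the number of decodable symbols when the received combinations are independent and uniform. The order of magnitude $K/q$ already appears in \cite{GG}.

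The shortest route to the theorem that we can extract from this literature starts from the first step of \cite[Theorem~1]{CC}. One conditions on the received rank and counts the subspaces of that dimension which contain a given unit vector. Since combinations received inside a network are dependent, one must also prove that the received subspace is uniform given its dimension.

Our proof needs none of these steps. We fix the linear combination that the node will try \emph{before} the source draws its coefficients, and then count the combinations. The ingredients are classical. That a random linear map sends a fixed nonzero vector to a uniform one underlies universal hashing \cite{CW} and the probabilistic proof of the Gilbert--Varshamov bound. Fixing the rest of the network and using only randomness at the source is also the approach of \cite{MH}. A small case shows both the idea and its scope.

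\begin{example}\label{ex}
Let $K=2$, and let $v$ have one incoming edge, carrying $aX_1+bX_2$. Suppose that both symbols start at the same source. Once all other nodes have chosen their coefficients, $(a,b)$ is either identically zero or uniform, whatever the topology. Hence $v$ isolates a symbol with probability less than $2/q$.

Suppose instead that the edge comes from a source that holds only $X_1$ and has no incoming edges. Then $v$ receives $aX_1$ and decodes with probability $1-1/q$. The same happens for every $K\ge2$. Thus the theorem does not hold for all placements of the sources allowed by the model of \cite{LMB}.
\end{example}

The paper contains the following results.
\begin{itemize}
\item \emph{A Short Proof}: For one source and any acyclic topology, a node of in-degree at most $K-1$ decodes some symbol with probability at most $K/q$ (Theorem~\ref{main}). The proof is one paragraph and uses no lemma.
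\item \emph{Scope of the Theorem}: This bound is tight up to a constant factor when $K\le q$, and the condition $K/q\to0$ cannot be weakened (Proposition~\ref{tight}). For several sources on a fixed network, a standard flow argument gives the limit as $q\to\infty$ (Proposition~\ref{multi}).
\item \emph{Complete Acyclic Graphs}: For fixed $n\ge3$ and $q\to\infty$, the only message length that is both deliverable and secure on the complete acyclic graph with $n$ nodes is $n-1$ (Theorem~\ref{complete}). This is \cite[Theorem~2]{LMB}.
\end{itemize}
Section~\ref{setup} fixes the model. Section~\ref{security} proves the main theorem and examines its hypotheses, Section~\ref{dag} treats complete graphs, and Section~\ref{concl} concludes.

\section{Problem Setup}\label{setup}

As in \cite{KM,LMB}, the network is a finite directed acyclic graph $G=(V,E)$, with parallel edges allowed. Each edge carries one element of $\F$, where $q$ may be any prime power. We write $\Gamma_I(v)$ for the set of edges entering $v$, and $\din=|\Gamma_I(v)|$.

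The message is a row vector $x=(X_1,\dots,X_K)\in\F^K$, and $X_i$ is generated at a source node $s_i$. The network has a \emph{single source} if all the $s_i$ coincide. Receivers demand the whole message. A node that is neither a source nor a receiver is \emph{intermediate}.

An edge $e$ leaving a node $w$ carries
\[
Y(e)=\sum_{i:\,s_i=w}\alpha_{i,e}X_i+\sum_{e'\in\Gamma_I(w)}\beta_{e',e}Y(e').
\]
All coefficients $\alpha_{i,e}$ and $\beta_{e',e}$ in these sums are independent and uniform in $\F$. Arrange them in a $K\times|E|$ matrix $A$ and an $|E|\times|E|$ matrix $F$, with zeros in the remaining positions. The vector $y$ of edge symbols satisfies $y=xA+yF$. Since $G$ is acyclic, $F$ is nilpotent and $y=xA(I-F)^{-1}$.

Node $v$ therefore receives $xM_v$, where its \emph{partial transfer matrix} is
\begin{equation}\label{factor}
M_v=AT_v,
\end{equation}
and $T_v$ consists of the $\din$ columns of $(I-F)^{-1}$ indexed by $\Gamma_I(v)$. Note that $T_v$ depends only on $F$, which is independent of $A$.

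Each intermediate node follows the protocol, knows its matrix $M_v$, and tries on its own to recover message symbols. All probabilities refer to the choice of coefficients.

\section{Algebraic Security of Random Codes}\label{security}

\subsection{Decodable symbols}

Let $u_1,\dots,u_K$ be the unit column vectors of $\F^K$.

\begin{definition}
Node $v$ \emph{decodes} $X_i$ if $M_vc=u_i$ for some $c\in\F^{\din}$. We denote by $l_d(v)$ the number of symbols that $v$ decodes. The security level of $v$, as introduced in \cite{LMB}, is
\[
\Delta_S(v)=\frac{K-\rank M_v-l_d(v)}{K}.
\]
\end{definition}

These are exactly the symbols recoverable by Gaussian elimination. If $c$ exists, elimination finds it, and $X_i=(xM_v)c$. If it does not, then $u_i$ lies outside the column space of $M_v$, which is equivalent to the existence of a row vector $h$ with
\begin{equation}\label{dual}
hM_v=0,\qquad h_i=1.
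\end{equation}
The messages $x+th$, $t\in\F$, then look the same to $v$ and give $X_i$ every possible value, so no method recovers $X_i$.

\subsection{The security bound}

\begin{theorem}\label{main}
In a network with a single source, for all $q$ and $K$, every intermediate node $v$ satisfies
\[
P\bigl(l_d(v)>0\bigr)\le\mathbb{E}\,l_d(v)\le Kq^{\din-K}.
\]
In particular, given $N$ intermediate nodes of in-degree at most $K-1$, the probability that any of them decodes any symbol is at most $NK/q$.
\end{theorem}

\begin{IEEEproof}
Condition on $F$, and fix $c\in\F^{\din}$. By \eqref{factor}, $M_vc=A(T_vc)$ is a fixed linear combination of the columns of $A$. The columns of the edges leaving the source are independent and uniform in $\F^K$, and the others are zero. Thus $M_vc$ is uniform if one of the former has a nonzero weight, and is zero otherwise. In both cases $P(M_vc=u_i)\le q^{-K}$ for each $i$. Sum over the $Kq^{\din}$ pairs $(i,c)$ for the first claim, and then over the $N$ nodes for the second.
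\end{IEEEproof}

This gives \cite[Theorem~1]{LMB} for a single source. If $\din\le K-1$, then $P(l_d(v)>0)\to0$ when $q\to\infty$ and then $K\to\infty$, and also along every joint limit with $K/q\to0$. The convergence is uniform over all topologies, and it holds for $N$ such nodes simultaneously if $NK/q\to0$. The expected \emph{fraction} of symbols that such a node decodes is at most $1/q$, however fast $K$ grows.

\subsection{Scope of the bound}

The proof of the main theorem is complete. We now examine its two qualifications, beginning with the relative growth of $q$ and $K$.

\begin{proposition}\label{tight}
For all $q$, $K\ge2$ and $N\ge1$, there is a single-source network with $N$ intermediate nodes, each of in-degree $K-1$, in which one of these nodes decodes a symbol with probability at least $\frac1{16}\min(1,NK/q)$.
\end{proposition}

\begin{IEEEproof}
Join the source to each intermediate node by $K-1$ parallel edges. Give a receiver $K$ edges from the source and one from each intermediate node. The matrices $M_v$ of the intermediate nodes are then independent and uniform of size $K\times(K-1)$.

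Column $j$ of $M_v$ lies in the span of the earlier columns with probability at most $q^{j-1-K}$. Hence $\rank M_v=K-1$ with probability at least $1-\sum_{r\ge2}q^{-r}\ge\frac12$. Given this event, the column space is a uniform hyperplane, because all hyperplanes have equally many ordered bases. It is thus distributed as $\{z:hz=0\}$ for a uniform nonzero row vector $h$, and it contains $u_i$ exactly when $h_i=0$. The conditional probability that it contains no $u_i$ is
\[
\frac{(q-1)^K}{q^K-1}\le\Bigl(1-\frac1q\Bigr)^{K-1}\le e^{-K/(2q)}.
\]
Since $1-e^{-t}\ge\frac12\min(1,t)$ for $t\ge0$, each node decodes a symbol with probability $p\ge\frac18\min(1,K/q)$. By independence, some node does so with probability at least $1-e^{-Np}\ge\frac1{16}\min(1,NK/q)$.
\end{IEEEproof}

The worst-case probability over single-source networks therefore tends to zero if and only if $NK/q\to0$. For instance, with $N=1$ and $K=q\to\infty$ it is always at least $1/16$. The limit in \cite{LMB} cannot be read as an unrestricted joint limit.

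Now allow several sources. If one of them generates $k$ symbols, the proof of Theorem~\ref{main} applies to the corresponding $k$ rows of $A$. It shows that $v$ decodes one of those symbols with probability at most $kq^{\din-k}$.

For a fixed network, flows give an exact criterion. Write $[K]=\{1,\dots,K\}$, and let $v$ be a node that is not a source. For $S\subseteq[K]$, let $\mu_v(S)$ be the largest size of a set $J\subseteq S$ for which there are edge-disjoint paths from $s_i$ to $v$, one for each $i\in J$. The following lemma is the standard link between flows and ranks \cite{KM,Ho}.

\begin{lemma}\label{flow}
For any placement of the sources, any non-source node $v$ and any $S\subseteq[K]$, the rows of $M_v$ indexed by $S$ have rank $\mu_v(S)$ with probability at least $1-K|E|/q$.
\end{lemma}
\begin{IEEEproof}
The argument is given in the Appendix.
\end{IEEEproof}

Call $X_i$ \emph{essential at $v$} if $\mu_v([K]\setminus\{i\})<\mu_v([K])$. Max-flow conditions for decoding in multi-source random codes are studied in \cite{Li}, and we claim no novelty for the next consequence of the lemma.

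\begin{proposition}\label{multi}
Fix a network, $K$, a placement of the sources and an intermediate node $v$. As $q\to\infty$, $P(l_d(v)>0)$ tends to $0$ if no symbol is essential at $v$, and to $1$ otherwise.
\end{proposition}

\begin{IEEEproof}
By \eqref{dual}, $v$ fails to decode $X_i$ exactly when row $i$ of $M_v$ is a combination of the other rows, that is, when deleting it preserves the rank. Apply Lemma~\ref{flow} to $[K]$ and to each set $[K]\setminus\{i\}$. With probability at least $1-(K+1)K|E|/q$, the symbols decoded by $v$ are precisely the essential ones.
\end{IEEEproof}

\section{Algebraic Security of Complete Acyclic Graphs}\label{dag}

Take the nodes $1,\dots,n$, with one edge from $i$ to $j$ whenever $i<j$. Node $1$ is the source and node $n$ is the receiver. Each node $j\ge2$ has in-degree $j-1$ and is reached by $j-1$ edge-disjoint paths, namely $1\to j$ and $1\to i\to j$ for $1<i<j$. Consequently
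\begin{equation}\label{mu}
\mu_j([K])=\min(K,j-1),
\end{equation}
and the capacity from the source to the receiver is $n-1$.

Call a transmission \emph{secure} if the receiver decodes every symbol and no intermediate node decodes any.

\begin{theorem}\label{complete}
Fix $n\ge3$ and $K\ge1$, and let $q\to\infty$. On the complete acyclic graph with $n$ nodes, the probability of a secure transmission tends to $1$ if $K=n-1$, and to $0$ otherwise. For $K=n-1$, with probability tending to $1$, every intermediate node $j$ has $\Delta_S(j)=(n-j)/(n-1)$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{flow} and \eqref{mu}, with probability tending to $1$ we have $\rank M_j=\min(K,j-1)$ for all $j\ge2$. Consider this event. If $K\ge n$, the receiver has rank less than $K$ and cannot decode the whole message. If $K\le n-2$, the intermediate node $n-1$ has rank $K$ and decodes all of it.

If $K=n-1$, the receiver has rank $K$, while the $n-2$ intermediate nodes have in-degree at most $K-1$. By Theorem~\ref{main}, they all have $l_d=0$ outside an event of probability at most $(n-2)(n-1)/q$. Substituting $\rank M_j=j-1$ and $l_d(j)=0$ gives the value of $\Delta_S(j)$.
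\end{IEEEproof}

In the language of \cite{LMB}, the secure max-flow and the least number of symbols needed for a secure transmission both equal $n-1$.

\section{Conclusions}\label{concl}

With a single source, algebraic security follows from a count. A node of in-degree $\delta$ can form $q^\delta$ linear combinations, and each yields a prescribed symbol with probability at most $q^{-K}$. For $\delta=K-1$, the resulting condition $K/q\to0$ is necessary in the worst case. With several sources, in-degree less than $K$ is not sufficient. On a fixed network over a large field, a node then decodes, with high probability, exactly those symbols whose removal would lower the flow that reaches it.

\appendix

\subsection*{Proof of Lemma~\ref{flow}}

We use two classical facts. By Menger's theorem \cite{BM}, the maximum number of edge-disjoint directed paths from $\sigma$ to $v$ equals the minimum number of edges entering a set of nodes that contains $v$ but not $\sigma$. By the Schwartz--Zippel lemma \cite{Sch}, a nonzero polynomial over $\F$ of total degree at most $D$ vanishes at a uniform point with probability at most $D/q$.

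Put $\mu=\mu_v(S)$, and set $X_i=0$ for $i\notin S$. Add a node $\sigma$ and, for each $i\in S$, an edge from $\sigma$ to $s_i$ carrying $X_i$. By Menger's theorem, some set $U$ of nodes, containing $v$ but not $\sigma$, is entered by exactly $\mu$ edges. By induction along a topological order, every symbol arriving at a node of $U$ is a linear function of the symbols on these edges. The rank in question is therefore always at most $\mu$. This settles the case $\mu=0$.

For $\mu\ge1$, choose $\mu$ paths as in the definition of $\mu_v(S)$, indexed by $J\subseteq S$. Consider the minor of $M_v$ whose rows are indexed by $J$ and whose columns are the last edges of these paths. Each entry of $M_v$ is a sum, over directed paths, of products with one coding coefficient per edge. The minor is thus a polynomial of degree at most $K|E|$ in the coefficients.

For each $i\in J$, set $\alpha_{i,e}=1$ for the first edge $e$ of path $i$, and set $\beta_{e',e}=1$ for consecutive edges $e',e$ of that path. Set all other coefficients to zero. Since the paths share no edge, path $i$ delivers $X_i$ unchanged, and the minor equals $\pm1$. It is therefore a nonzero polynomial, and it vanishes with probability at most $K|E|/q$. \hfill$\blacksquare$

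\begin{thebibliography}{99}

\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp.~782--795, 2003.

\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

\bibitem{LMB} L. Lima, M. M\'edard, and J. Barros, ``Random linear network coding: A free cipher?'' in \emph{Proc. IEEE ISIT}, 2007, pp.~546--550. arXiv:0705.1789.

\bibitem{BN} K. Bhattad and K. R. Narayanan, ``Weakly secure network coding,'' in \emph{Proc. NetCod}, 2005.

\bibitem{Cai} N. Cai, ``Valuable messages and random outputs of channels in linear network coding,'' in \emph{Proc. IEEE ISIT}, 2009, pp.~413--417.

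\bibitem{CC} J. Claridge and I. Chatzigeorgiou, ``Probability of partially decoding network-coded messages,'' arXiv:1607.04725, 2016.

\bibitem{MH} R. Matsumoto and M. Hayashi, ``Secure multiplex network coding,'' in \emph{Proc. NetCod}, 2011. arXiv:1102.3002.

\bibitem{GG} M. Gadouleau and A. Goupil, ``A matroid framework for noncoherent random network communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1031--1045, 2011. arXiv:1001.5178.

\bibitem{CW} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2, pp.~143--154, 1979.

\bibitem{Li} Y. Li, ``The limitation of random network coding,'' arXiv:1210.1915, 2012.

\bibitem{BM} J. A. Bondy and U. S. R. Murty, \emph{Graph Theory}. Springer, 2008.

\bibitem{Sch} J. T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp.~701--717, 1980.

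\end{thebibliography}

\end{document}
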